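# Computational Thresholds for the Noisy Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy graphical lasso of Benfenati, Chouzenoux and Pesquet estimates a sparse $n\times n$ precision matrix from observations corrupted by white noise of variance $\sigma^2$. Its objective is nonconvex, and we ask whether it can nevertheless be minimized in polynomial time. We prove that the problem is NP-hard for every fixed positive noise level and every fixed choice of regularization parameters with a positive $\ell_1$ weight. We then locate two thresholds in the spectrum of the sample covariance $S$. First, the objective is convex exactly when $\lambda_{\max}(S)\le\sigma^2+\mu_0\sigma^4$, where $\mu_0$ weights the spectral penalty, and the estimated graph is then empty. On any spectral interval reaching beyond this value, however narrow, the minimum is NP-hard to approximate within a constant per variable when the $\ell_1$ weight is small. Second, for $\mu_0=0$ the problem is polynomial when $\lambda_{\min}(S)\ge16n^2\sigma^2$, and it is NP-hard if the exponent 2 is lowered by any amount.

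## 1 Introduction

Gaussian graphical models are widely used in genomics, neuroimaging and spatial statistics, where measurements are rarely free of noise. A centered Gaussian vector with precision matrix $C$, observed in white noise of known variance $\sigma^2$, has covariance $C^{-1}+\sigma^2I$. This led Benfenati, Chouzenoux and Pesquet [2] to minimize, over positive definite matrices $C$,

$$
\mathcal F(C)=\log\det(C^{-1}+\sigma^2I)+\operatorname{tr}\big((C^{-1}+\sigma^2I)^{-1}S\big)+\mu_0\operatorname{tr}C^{-1}+\mu_1\|C\|_1 , \tag{1}
$$

where $S\succeq0$ is the sample covariance, $\mu_0\ge0$ and $\mu_1>0$.

For $\sigma=\mu_0=0$ this is the graphical lasso, a convex program [1, 6]. For $\sigma>0$, it is shown in [2] that $\mathcal F$ is a difference of convex functions and that, under mild assumptions, the cluster points of a majorization–minimization scheme are critical. Other authors avoid the likelihood (1) by inserting a corrected covariance into the graphical lasso and adding a side constraint [4, 11]. For the related linear covariance models, the likelihood is known to be concave on an explicit region [14]. None of these works decides whether the nonconvexity of (1) is a real obstacle. The question is not immediate, since the penalty is convex in $C$, while the likelihood is convex in $(C^{-1}+\sigma^2I)^{-1}$. To our knowledge, no complexity lower bound was known for (1).

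Our results are collected below, with $s_*=\sigma^2+\mu_0\sigma^4$.

| Instances | Complexity | Result |
|---|---|---|
| $\lambda_{\max}(S)\le s_*$ | convex, diagonal solution | Theorem 1 |
| spectrum of $S$ in an open interval meeting $]s_*,+\infty[$, small fixed $\mu_1$ | NP-hard within error $cn$ | Theorem 3 |
| $\lambda_{\min}(S)\ge n^{2-\delta}\sigma^2$ | NP-hard | Theorem 4(ii) |
| $\lambda_{\min}(S)\ge16n^2\sigma^2$, $\mu_0=0$ | polynomial | Theorem 2 |
| any fixed $\sigma>0$, $\mu_0\ge0$, $\mu_1>0$ | NP-hard | Theorem 4(i) |

The mechanism behind Theorem 3 is that, under noise, a very large eigenvalue of $C$ has a bounded cost in the likelihood, which therefore acts as a rank function. This links (1) to low-rank matrix completion. Hardness proofs for that problem through exact or approximate orthonormal representations of graphs appear in [3, 9, 12], and Lemma 1 is a bounded-degree variant of that idea. Hadamard blocks were used in a reduction for $\ell_1$ low-rank approximation in [7]. The difficulty specific to (1) is that it has no rank constraint, no mask and no entrywise weights, so everything must be encoded in $S$.

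Section 2 treats the two tractable regimes. Section 3 proves hardness of approximation just above the convexity threshold. Section 4 deals with arbitrary parameters and weak noise, and Section 5 concludes.

*Notation:* The spectral, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$. The all-ones vector is $\mathbf 1$, and $J_m$ is the all-ones $m\times m$ matrix. In complexity statements, $S,\sigma^2,\mu_0,\mu_1$ are rational. For $C\succeq0$, put $X(C)=C(I+\sigma^2C)^{-1}$. Then $\mathcal F=\mathcal D+\mu_1\|\cdot\|_1$, where

$$
\mathcal D(C)=\operatorname{tr}h(X(C))+\operatorname{tr}(SX(C)),\qquad h(x)=-\log x+\mu_0(1/x-\sigma^2).
$$

The minimum is attained, because $\mathcal F(C)\to+\infty$ when $\|C\|\to\infty$ or $\lambda_{\min}(C)\to0$. We use the following elementary relations, valid for $\theta,z>0$:

$$
\mathcal F(\theta C;\,S,\sigma^2,\mu_0,\mu_1)=\mathcal F(C;\,\theta S,\theta\sigma^2,\mu_0/\theta,\theta\mu_1)-n\log\theta, \tag{2}
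$$

$$
C-C'=(I+\sigma^2C)\big(X(C)-X(C')\big)(I+\sigma^2C'), \tag{3}
$$

$$
\min\{z-1-\log z,\ z+z^{-1}-2\}\ge(\sqrt z-1)^2\ge \tfrac z2-1,\qquad |z-1|\le(\sqrt z-1)^2+2|\sqrt z-1|. \tag{4}
$$

By *pinching* we mean that, for convex $\varphi$, $\operatorname{tr}\varphi(A)$ is at least the sum of the corresponding traces for the compressions of $A$ to the summands of an orthogonal decomposition.

## 2 Tractable Regimes

With $B=(I+\sigma^2C)^{-1}$, the optimality condition at a minimizer $C$ reads

$$
B(C^{-1}+\sigma^2I-S)B+\mu_0C^{-2}=\mu_1Z, \tag{5}
$$

where $Z$ is symmetric, $|Z_{ab}|\le1$, and $Z_{ab}=\operatorname{sign}C_{ab}$ whenever $C_{ab}\neq0$.

### 2.1 Convex Case

**Theorem 1.** *The function $\mathcal F$ is convex if and only if $\lambda_{\max}(S)\le s_*$. In that case its minimizer is unique and diagonal.*

*Proof.* By (2) we may take $\sigma=1$. For $s\in\mathbb R$, let $\psi_s(c)=\log(1+1/c)+\mu_0/c-s/(1+c)$. Then

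$$
\mathcal D(C)=\operatorname{tr}S+\operatorname{tr}\psi_s(C)+\operatorname{tr}\big((sI-S)(I+C)^{-1}\big).
$$

Suppose that $S\preceq sI$ with $s=1+\mu_0$. The last term is convex, by operator convexity of the inverse. Moreover $\psi_s''>0$, since $c^{-2}-(1+c)^{-2}>2(1+c)^{-3}$ and $c^{-3}>(1+c)^{-3}$. Hence $\operatorname{tr}\psi_s$ is convex [10], and so is $\mathcal F$.

At a minimizer, (5) becomes

$$
\mu_1Z=B\big(I+C^{-1}+\mu_0(I+C^{-1})^2-S\big)B\succ0 .
$$

As $Z$ has unit diagonal, $|Z_{ab}|<1$ for $a\ne b$, so $C$ is diagonal. Its entries solve $n$ strictly convex scalar problems.

Conversely, let $u$ be a unit eigenvector of $S$ with eigenvalue $s>1+\mu_0$. Along $C=I+tuu^\top$, the norm $\|C\|_1$ is affine for large $t$, and $\mathcal D(C)-\psi_s(1+t)$ is constant. Since $\psi_s''(c)\sim2(1+\mu_0-s)c^{-3}$ as $c\to\infty$, $\mathcal F$ is not convex. ∎

### 2.2 Weak Noise

**Theorem 2.** *If $\mu_0=0$ and $\lambda_{\min}(S)\ge16n^2\sigma^2$, then $\mathcal F$ has a unique minimizer, and $\min\mathcal F$ can be computed within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

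*Proof.* By (2), assume that $S\succeq I$ and $\sigma^2=1/(16n^2)$. Let $C$ be a minimizer. The matrix $\Theta=(S-\sigma^2I)^{-1}$ minimizes $\mathcal D$, so $\|C\|_1\le\|\Theta\|_1\le\frac{16}{15}n^{3/2}$, and thus $\sigma^2\|C\|\le\frac1{15}$. Differentiating $t\mapsto\mathcal F(tC)$ at $t=1$ gives

$$
\operatorname{tr}(SBCB)+\mu_1\|C\|_1=\operatorname{tr}B\le n,
$$

whence $\operatorname{tr}(SC)\le(16/15)^2n$. Also, (5) gives $\|C^{-1}\|\le\operatorname{tr}S+2\mu_1n$. Every minimizer therefore lies in the convex set

$$
\Omega=\{C:\ C\succeq(\operatorname{tr}S+2\mu_1n)^{-1}I,\ \operatorname{tr}(SC)\le2n\}.
$$

On $\Omega$ we have $I\preceq S\preceq2nC^{-1}$, so both $B$ and $BSB$ are $\preceq2nC^{-1}$. The second derivative of $\mathcal D$ in a symmetric direction $H\ne0$ is

$$
\begin{aligned}
&\operatorname{tr}(C^{-1}HC^{-1}H)-\sigma^4\operatorname{tr}(BHBH)-2\sigma^2\operatorname{tr}(BSB\,HBH)\\
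&\qquad\ge(1-4n^2\sigma^4-8n^2\sigma^2)\operatorname{tr}(C^{-1}HC^{-1}H)>0 .
\end{aligned}
$$

So $\mathcal F$ is strictly convex on $\Omega$. The inner and outer radii of $\Omega$, and the Lipschitz constant of $\mathcal F$ on it, have bounds of polynomial bit length. The ellipsoid method [8] therefore applies. ∎

## 3 Hardness for Nearly Isotropic Data

We now show that tractability is lost as soon as the spectrum of $S$ may cross $s_*$.

**Theorem 3.** *Fix $\sigma>0$, $\mu_0\ge0$ and an open interval $\mathcal J$ meeting $]s_*,+\infty[$. For every sufficiently small $\mu_1>0$ there is $c>0$ such that approximating $\min\mathcal F$ within $cn$ is NP-hard on matrices $S$ with spectrum in $\mathcal J$.*

The order $n$ is optimal, since $n\log\sigma^2\le\min\mathcal F\le\mathcal F(I)=O(n)$ when $\mathcal J$ is bounded. The proof needs three lemmas. By (2), we take $\sigma=1$ throughout this section.

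### 3.1 A Robust Rank Gap

Consider 3-CNF formulas in which each clause involves three distinct variables and each variable occurs in exactly five clauses. By [5, Proposition 2.1.2], there is $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

Given such a formula with $v$ variables, let $G$ have a vertex for each variable, each of the $p=2v$ literals, and each clause. It has $k=14v/3$ vertices. Join each variable to its two literals, each clause to its three literals, and any two clauses sharing a literal. All degrees are at most 15.

For $M\succeq0$ of size $k$, define

$$
\Phi_i(M)=|M_{ii}-1|+\sum_{j\ne i,\ j\not\sim i}|M_{ij}|,\qquad\Phi(M)=\sum_i\Phi_i(M).
$$

**Lemma 1.** *There are absolute constants $\eta,\rho>0$ with the following properties.*

*(i) If the formula is satisfiable, the vertices of $G$ can be partitioned into $p$ cliques.*

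*(ii) If it is far, every $M\succeq0$ has at least $p+\rho k-7\Phi(M)/\eta$ eigenvalues larger than $\eta$.*

*Proof.* (i) Attach each variable to its false literal, and each clause to one of its true literals.

(ii) Call a vertex $i$ *good* if $\Phi_i(M)\le\eta$. For each variable $x$, declare false a literal $l$ of $x$ that maximizes $|M_{xl}|$. For a violated clause $c$, let $N(c)$ consist of $c$, its three variables and their six literals.

We claim that, for some absolute $\eta\in]0,1/3[$, the submatrix of $M$ on $N(c)$ has seven eigenvalues larger than $2\eta$ whenever these ten vertices are good. Otherwise, let $\eta\to0$ and pass to a limit. We obtain ten unit vectors in $\mathbb R^6$, which we name after the vertices. Nonadjacent ones are orthogonal, and $|\langle x_i,l_i\rangle|\ge|\langle x_i,\bar l_i\rangle|$ for the three literals $l_i$ of $c$. The six literals form an orthonormal basis. Hence $x_i\in\operatorname{span}(l_i,\bar l_i)$ with $\langle x_i,l_i\rangle\ne0$, and $c\in\operatorname{span}(l_1,l_2,l_3)$. Now $0=\langle c,x_i\rangle=\langle c,l_i\rangle\langle x_i,l_i\rangle$ forces $c=0$, a contradiction.

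A clause shares a variable with at most 12 others. We can thus choose $q\ge\rho k$ violated clauses on disjoint sets of variables, with $\rho=5\varepsilon_0/182$. Their sets $N(c)$, together with the remaining $p-6q$ literals taken as singletons, form disjoint parts with no edge between them. Discard the at most $\Phi(M)/\eta$ parts that contain a vertex which is not good.

On the union of the other parts, the block diagonal part of $M$ has at least $p+q-7\Phi(M)/\eta$ eigenvalues larger than $2\eta$. The remainder has absolute row sums at most $\eta$, hence norm at most $\eta$. Weyl's inequality and interlacing finish the proof. ∎

### 3.2 The Likelihood as a Rank Function

Let $\Theta\succ0$, suppose that $X_0=X(\Theta)$ has spectrum in $[x_-,x_+]\subset]0,1[$, and take

$$
S=X_0^{-1}+\mu_0X_0^{-2},\qquad\Delta(C)=\mathcal D(C)-\mathcal D(\Theta). \tag{6}
$$

Let $\tau>0$ satisfy $\tau/(1+\tau)>x_+$. With $d_y(z)=z-1-\log z+(\mu_0/y)(z+z^{-1}-2)$, put

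$$
\kappa_+=d_{x_-}(1/x_-),\qquad\kappa_-=d_{x_+}\Big(\frac{\tau}{(1+\tau)x_+}\Big)>0.
$$

**Lemma 2.** *Let $C\succ0$ have exactly $r$ eigenvalues larger than $\tau$, and write $\Delta=\Delta(C)$.*

*(i) If $C-\Theta\succeq0$ has rank at most $p$, then $\Delta\le\kappa_+p$.*

*(ii) One always has $\Delta\ge\kappa_-r$.*

*(iii) There is a diagonal projector $\Pi$ such that*

$$
\|\Pi C\Pi-\Theta\|_*\le(1+\tau)^2\Big(\Delta+2\sqrt{n\Delta}+r+\sqrt{r\|C\|_1}\Big).
$$

*Proof.* Let $z_i$ be the eigenvalues of $Y=X_0^{-1/2}X(C)X_0^{-1/2}$. Expanding (6) gives

$$
\Delta=\operatorname{tr}(Y-I-\log Y)+\mu_0\operatorname{tr}\big(X_0^{-1}(Y+Y^{-1}-2I)\big),
$$

so that $\sum_id_{x_+}(z_i)\le\Delta\le\sum_id_{x_-}(z_i)$. Each $d_y$ is nonnegative, vanishes at 1, and increases on $[1,\infty[$.

(i) The matrix $X(C)-X_0$ is positive semidefinite, and has rank at most $p$ by (3). So at most $p$ of the $z_i$ differ from 1, and they lie in $[1,1/x_-]$.

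(ii) We have $\lambda_i(Y)\ge\lambda_i(X(C))/x_+$ for the ordered eigenvalues. So at least $r$ of the $z_i$ exceed $\tau/((1+\tau)x_+)$.

(iii) By (4) and Cauchy–Schwarz,

$$
\|X(C)-X_0\|_*\le\sum_i|z_i-1|\le\Delta+2\sqrt{n\Delta}.
$$

Split $C=R+L$ spectrally, where $L$ carries the $r$ eigenvalues above $\tau$. Then $\|X(C)-X(R)\|_*\le r$ and $\|R\|,\|\Theta\|\le\tau$. By (3),

$$
\|R-\Theta\|_*\le(1+\tau)^2\big(\Delta+2\sqrt{n\Delta}+r\big).
$$

It remains to control $L$. Let $\Gamma_{ab}=L_{ab}(L_{aa}L_{bb})^{-1/2}$ and $N_{ab}=L_{ab}(L_{aa}L_{bb})^{-1/4}$, with zero rows and columns where $L_{aa}=0$. The matrix $\Gamma$ is positive semidefinite with entries in $[-1,1]$, so

$$
\|N\|_{\rm F}^2=\operatorname{tr}(\Gamma L)\le\operatorname{tr}(\Gamma C)\le\|C\|_1 .
$$

Since $N$ has rank at most $r$, we get $\ell:=\sum_a\sqrt{L_{aa}}=\operatorname{tr}N\le\sqrt{r\|C\|_1}$.

Let $\Pi$ keep the coordinates with $L_{aa}\le1$. Then $\|\Pi L\Pi\|_*\le\ell$. At most $\ell$ coordinates are deleted, so $\|\Pi\Theta\Pi-\Theta\|_*\le2\tau\ell$. Adding the three nuclear norm bounds proves (iii). ∎

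### 3.3 Encoding the Graph in the Penalty

Let $m=4^{d+1}$. Index rows and columns by $\mathbb F_4^d\times\mathbb F_4$, and consider the symmetric array with entry $x\cdot y+s+t$ in position $((x,s),(y,t))$. Each row takes each value $m/4$ times.

Applying a nontrivial additive character of $\mathbb F_4$ entrywise gives the Kronecker product of a Hadamard matrix of order $4^d$ and a rank-one sign matrix of order 4. Its norm is $2\sqrt m$. Let $W$ be one of the three matrices so obtained, and let $T$ be their sum. Half of the entries of $W$ equal $1$ and half equal $-1$. A quarter of the entries of $T$ equal $3$ and the others equal $-1$.

Let $A_G$ be the adjacency matrix of $G$, and let $w=k+\|A_G\|_1\le16k$. For $\theta,\varepsilon>0$, put $n=km$, $\omega=\varepsilon/\sqrt m$, $Q=I_k\otimes\mathbf 1_m$ and

$$
\Theta=\theta I+\omega\,(I_k\otimes T+A_G\otimes W),\qquad\text{so that}\quad\|\Theta-\theta I\|\le36\varepsilon. \tag{7}
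$$

**Lemma 3.** *(i) If $M$ is the $0/1$ matrix of the equivalence relation of a partition of $G$ into cliques, then $\|\Theta+\omega M\otimes J_m\|_1\le\omega m^2w+\theta n$.*

*(ii) For every symmetric $C'$, with $M=Q^\top C'Q/(\omega m^2)$,*

$$
\|C'\|_1\ge\omega m^2\big(w+\tfrac12\Phi(M)\big)-\theta n-33\sqrt m\,\|C'-\Theta\|_* .
$$

*Proof.* (i) This follows from $\|T+J_m\|_1=\|W+J_m\|_1=\|W\|_1=m^2$.

(ii) Write $E=C'-\Theta$, and let subscripts denote $m\times m$ blocks. For distinct nonadjacent $i,j$, and for $i=j$ with $M_{ii}\ge1$, use $\|C'_{ij}\|_1\ge\omega m^2|M_{ij}|$. For adjacent $i,j$, use

$$
\|C'_{ij}\|_1\ge\langle W,C'_{ij}\rangle=\omega m^2+\langle W,E_{ij}\rangle .
$$

If $M_{ii}<1$, test against the sign matrix $(T-J_m)/2$. Since $\|T\|_{\rm F}^2=3m^2$ and $\operatorname{tr}T\ge-m$,

$$
\|C'_{ii}\|_1\ge\omega m^2\big(1+\tfrac12(1-M_{ii})\big)-\tfrac12\theta m+\tfrac12\langle T,E_{ii}\rangle .
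$$

Sum these bounds. The terms involving $E$ add up to its inner product with a matrix of norm at most $3\sqrt m+30\sqrt m$. ∎

### 3.4 Proof of Theorem 3

*Choice of constants.* The map $x\mapsto1/x+\mu_0/x^2$ sends $]0,1[$ onto $]s_*,\infty[$. Choose a rational $\theta>0$ such that $x=\theta/(1+\theta)$ is sent into $\mathcal J$. Define $\Theta$ by (7) and $S$ by (6), and let $x_\pm$ be the images of $\theta\pm36\varepsilon$ under $t\mapsto t/(1+t)$.

As $\varepsilon\to0$ and $\tau\to\infty$, both $\kappa_\pm$ tend to $d_x(1/x)>0$. Fix rational $\varepsilon$ and $\tau$ so that the spectrum of $S$ lies in $\mathcal J$ and $\kappa_+\le(1+\rho/4)\kappa_-$. These choices do not depend on $k$ or $m$.

For small $\mu_1$, choose the power $m$ of 4 for which

$$
\lambda:=\mu_1\omega m^2=\mu_1\varepsilon m^{3/2}\in[\lambda_0,8\lambda_0[,\qquad\lambda_0=14\kappa_-/\eta .
$$

Then $m\to\infty$ as $\mu_1\to0$. The constants in $O(\cdot)$ below are independent of $k$ and $m$. Put $F_0=\mathcal D(\Theta)+\lambda w+\kappa_-p$.

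*Satisfiable formulas.* Take the partition of Lemma 1(i) and $C=\Theta+\omega M\otimes J_m$. The added matrix is positive semidefinite of rank $p\le k$. Lemmas 2(i) and 3(i) give

$$
\min\mathcal F\le F_0+\tfrac14\rho\kappa_-k+O(km^{-1/2}). \tag{8}
$$

*Far formulas.* Let $C$ satisfy $\mathcal F(C)\le F_0+\rho\kappa_-k$. Then $\Delta(C)+\mu_1\|C\|_1=O(k)$. By Lemma 2(ii), both $\Delta(C)$ and $r$ are $O(k)$, and $\|C\|_1=O(km^{3/2})$. Lemma 2(iii) yields $C'=\Pi C\Pi$ with $\|C'-\Theta\|_*=O(km^{3/4})$.

The associated matrix $M=Q^\top\Pi(R+L)\Pi Q/(\omega m^2)$ is positive semidefinite. It is the sum of a matrix of rank at most $r$ and a matrix of norm at most $\tau/(\varepsilon\sqrt m)$, which is below $\eta$ for large $m$. Lemma 1(ii) thus gives $r\ge p+\rho k-7\Phi(M)/\eta$. Using $\|C\|_1\ge\|C'\|_1$ and Lemmas 2(ii) and 3(ii),

$$
\begin{aligned}
\mathcal F(C)&\ge\mathcal D(\Theta)+\kappa_-r+\lambda\big(w+\tfrac12\Phi(M)\big)-O(km^{-1/4})\\
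&\ge F_0+\rho\kappa_-k-O(km^{-1/4}).
\end{aligned} \tag{9}
$$

The final bound holds trivially for all other $C$.

For small enough $\mu_1$, the bounds (8) and (9) differ by at least $\rho\kappa_-k/2$. The matrix $S$ is rational and computable in polynomial time, and $F_0$ can be approximated to any fixed accuracy in polynomial time. The theorem follows with $c=\rho\kappa_-/(5m)$. ∎

**Remark 1.** For $\mu_0=0$, the hard instance $S=\Theta^{-1}+\sigma^2I$ is the exact covariance of the noisy model, with a well-conditioned precision matrix $\Theta$ of bounded degree. The gap also survives sampling. Replacing $S$ by the sample covariance $\widehat S$ of $N$ draws changes $\mathcal F$ by at most $\sigma^{-2}\|\widehat S-S\|_*$, and $\mathbb E\|\widehat S-S\|_*\le n\|S\|\sqrt{2n/N}$. So a gap of order $n$ persists with probability $0.99$ when $N$ is a large constant multiple of $n$.

## 4 Hardness for Arbitrary Parameters

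Theorem 3 requires a small $\mu_1$ and keeps the signal-to-noise ratio fixed. Both restrictions can be lifted if $S$ may be ill-conditioned.

**Theorem 4.** *Approximating $\min\mathcal F$ within $1$ is NP-hard in each of the following settings.*

*(i) The parameters $\sigma>0$, $\mu_0\ge0$, $\mu_1>0$ are arbitrary and fixed, and $S$ is the input.*

*(ii) The numbers $\mu_0\ge0$ and $\delta>0$ are arbitrary and fixed, and the input $(S,\sigma^2,\mu_1)$ satisfies $\lambda_{\min}(S)\ge n^{2-\delta}\sigma^2$.*

The idea is to make the noiseless objective almost flat on a $k$-dimensional cube of matrices. The noise adds a concave quadratic on that cube, and we use the classical encoding of MAX-CUT by such quadratics.

### 4.1 Restriction to a Subspace

Let $P$ be a rational orthogonal projector onto a subspace $U$ of codimension $q$, and let $S=PSP\succeq0$. For $C\succeq0$ with range $U$, define

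$$
\mathcal F_U(C)=\operatorname{tr}_Uh(X(C))+\operatorname{tr}(SX(C))+\mu_1\|C\|_1,
$$

where $\operatorname{tr}_U$ is the trace on $U$. Identity (2) holds for $\mathcal F_U$, with $\dim U$ in place of $n$.

**Lemma 4.** *For $\xi>0$, put $\Lambda=1/\xi+\mu_0/\xi^2$ and $e_\xi=h(\xi)+\Lambda\xi$, and let $\mathcal F$ have data matrix $S+\Lambda(I-P)$. There is a polynomial $\pi$ in the input length such that, for all $\xi\le2^{-\pi}$,*

$$
|\min\mathcal F-qe_\xi-\min\mathcal F_U|\le1 .
$$

*Proof.* Let $K$ denote bounds of polynomial bit length that do not depend on $\xi$. Adding $\xi(1-\sigma^2\xi)^{-1}(I-P)$ to a minimizer of $\mathcal F_U$ shows that

$$
\min\mathcal F-qe_\xi\le\min\mathcal F_U+K\xi .
$$

Conversely, let $C$ minimize $\mathcal F$, and put $X=X(C)$ and $u=\operatorname{tr}((I-P)X)$. Define $\widetilde C$ by $X(\widetilde C)=PXP$. It has range $U$, and $\|\widetilde C\|\le\|C\|$. By (4), $h(\xi z)+\Lambda\xi z-e_\xi\ge(z/2-1)_+$. Pinching therefore gives

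$$
\mathcal F(C)-qe_\xi\ge\big(\mathcal F_U(\widetilde C)-\mu_1\|\widetilde C\|_1\big)+\mu_1\|C\|_1+\Big(\frac u{2\xi}-q\Big)_+ .
$$

The left side is at most $K$, and the first bracket is at least $-n|\log\sigma^2|$. Hence $\|C\|_1\le K$ and $u\le K\xi$. It follows that $\|X-PXP\|\le2\sqrt{\|X\|u}\le K\sqrt\xi$, and (3) gives $\|C-\widetilde C\|_1\le K\sqrt\xi$. The last display now yields $\min\mathcal F-qe_\xi\ge\min\mathcal F_U-K\sqrt\xi$. ∎

### 4.2 Encoding a Maximum Cut

Computing the size $\mathrm{mc}$ of a maximum cut of a cubic graph is NP-hard [13]. Let such a graph have $k$ vertices and adjacency matrix $A$, with $k$ large. Fix an integer $d\ge12$ and set

$$
m=k^d,\quad n=km+1,\quad\alpha=k^2,\quad\beta=\frac2\alpha+\frac1{\alpha^2},\quad\sigma=\frac{k^4}m,\quad\gamma=\frac{\sigma^2m^2}{\alpha^2}=k^4 .
$$

Note that $\sigma^2n=O(k^{-3})$.

The coordinates consist of one index $0$, with basis vector $e_0$, and $k$ blocks of size $m$. Let the columns $Q_1,\dots,Q_k$ of $Q\in\mathbb R^{n\times k}$ be the indicators of the blocks. Define

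$$
U=\{y:\ \mathbf 1^\top Q^\top y=\alpha y_0\},\qquad U_0=\{y:\ y_0=0,\ Q^\top y=0\}\subset U,
$$

with orthogonal projectors $P$ and $P_0$. For $\mu\in[\frac18,\frac14]$, put

$$
\zeta=\mu\Big(\frac{\gamma}{2m}-\frac2m-\beta\Big),\qquad\Sigma=\mu\Big(I-\frac A6\Big)+\zeta I,\qquad\bar S=P\big((1-2\mu)P_0+Q\Sigma Q^\top\big)P .
$$

Since $\zeta=O(k^{-2})$, we have $\Sigma\succeq I/20$. For $y\in U$,

$$
\|y\|^2\le\|P_0y\|^2+(m^{-1}+k^{-3})\|Q^\top y\|^2,
$$

so $\bar S\succeq P/2$.

**Proposition 1.** *Let $\mu_0\ge0$ and $\nu=1/(1+\mu_0)$. Take $S=\bar S/\nu$ and $\mu_1=\mu/\nu$, and put $b_0=(2-\nu)k(m-1)$. Then, with a constant depending only on $d$,*

$$
\nu\min\mathcal F_U=b_0-\frac{\mu k^4}6\,\mathrm{mc}+O(k^3).
$$

*Proof.* With $\varphi(t)=-\nu\log t+(1-\nu)/t$, we have

$$
\nu\mathcal F_U(C)=\operatorname{tr}_U\varphi(C)+\nu\log\det(I+\sigma^2C)+\operatorname{tr}(\bar SX(C))+\mu\|C\|_1 .
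$$

We shall compare it with the function on $[0,1]^k$ given by

$$
f(x)=\frac\mu2\mathbf 1^\top x-\mu\,x^\top\Big(I-\frac A6\Big)x=\frac\mu2\sum_jx_j(1-x_j)-\frac\mu6\sum_{\text{edges }jl}(x_j-x_l)^2 .
$$

The first sum is nonnegative and vanishes at the vertices of the cube, and the second sum is convex. So $\min f=-\mu\,\mathrm{mc}/6$, attained at a vertex.

*Step 1: the noiseless terms.* Let $C\succeq0$ have range $U$. Put $M=Q^\top CQ/m$, and let $C_0$ be the compression of $C$ to $U_0$. Let $(m-1)t_j$ be the trace of its compression to the part of $U_0$ supported on block $j$. Then

$$
\operatorname{tr}(\bar SC)=(1-2\mu)\operatorname{tr}C_0+m\operatorname{tr}(\Sigma M).
$$

The $j$-th diagonal block of $C$ has trace $(m-1)t_j+M_{jj}$, and its off-diagonal entries sum to $(m-1)(M_{jj}-t_j)$. Its $\ell_1$ norm is thus at least

$$
2(m-1)t_j-(m-2)M_{jj}+2(m-1)(M_{jj}-t_j)_+ .
$$

Block $(j,l)$ has $\ell_1$ norm at least $m|M_{jl}|$. Since the range of $C$ is $U$, we have $Ce_0=CQ\mathbf 1/\alpha$, so row and column $0$ together contribute at least $\beta m\,\mathbf 1^\top M\mathbf 1$. Summing, and using the definition of $\zeta$ and $\beta\le\frac13$, we get

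$$
\operatorname{tr}(\bar SC)+\mu\|C\|_1\ge\operatorname{tr}C_0+\frac{\gamma\mu}2\operatorname{tr}M+\frac m{16}V,\qquad V=\sum_{j\ne l}|M_{jl}|+\sum_j(M_{jj}-t_j)_+ . \tag{10}
$$

The identity $Q^\top Ce_0=mM\mathbf 1/\alpha$ also gives

$$
\sigma^2(C\bar SC)_{00}=\gamma\,(M\mathbf 1)^\top\Sigma\,(M\mathbf 1)+\sigma^2(1-2\mu)\|P_0Ce_0\|^2 . \tag{11}
$$

*Step 2: upper bound.* Take a vertex minimizing $f$ and replace its zero coordinates by $k^{-2}$. The resulting point $x$ satisfies $f(x)=\min f+O(1/k)$. Set

$$
C=P_0+\sum_jx_jv_jv_j^\top,\qquad v_j=\frac{Q_j}{\sqrt m}+\frac{\sqrt m}\alpha e_0\in U\cap U_0^\perp .
$$

Here $M=\operatorname{Diag}(x)$, $t_j=1$ and $V=0$. The off-diagonal entries within each block are nonpositive and row $0$ is nonnegative, so (10) is an equality.

The Gram matrix of the $v_j$ is $\succeq I$. Hence the $k$ eigenvalues of $C$ on $U\cap U_0^\perp$ are at least $k^{-2}$. As $\varphi(t)\le1/t$, they contribute at most $k^3$ to $\operatorname{tr}_U\varphi(C)$.

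Since $\operatorname{tr}C=O(n)$, the log-determinant term is $O(1)$, and $X(C)\preceq C-(1-O(k^{-3}))\sigma^2C^2$. By (11), $\sigma^2\operatorname{tr}(\bar SC^2)\ge\gamma\,x^\top\Sigma x$. Altogether,

$$
\nu\mathcal F_U(C)\le b_0+\gamma f(x)+O(k^3)=b_0+\gamma\min f+O(k^3).
$$

*Step 3: the noise term at a minimizer.* Let $C$ now be a minimizer. By Step 2, $\nu\mathcal F_U(C)\le3n$. Since $\varphi(t)\ge-t/16-2$, we obtain $\|C\|_1\le80n$ and $\operatorname{tr}(\bar SX(C))\le5n$. Consequently $\|M\|_1=O(k)$. Also $\operatorname{tr}(\bar SC)=O(n)$, because $X(C)\succeq C/(1+\sigma^2\|C\|)$.

The function $g(t)=\varphi(t)+t-(2-\nu)$ is convex, and $g(t)\ge(\sqrt t-1)^2$ by (4). Put $\Delta=\operatorname{tr}g(C_0)$. By (4), pinching and Jensen's inequality,

$$
\|C_0\|\le2\Delta+2,\qquad\sum_j|t_j-1|\le\frac\Delta{m-1}+2\sqrt{\frac{k\Delta}{m-1}} . \tag{12}
$$

With $\Pi=I-e_0e_0^\top$, we have

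$$
\operatorname{tr}(\Pi C\bar SC\Pi)\le\|\Pi C\Pi\|\operatorname{tr}(\bar SC)\le(\|C_0\|+\|M\|)\,O(n).
$$

Moreover $\|P_0Ce_0\|^2\le\|C_0\|\,e_0^\top Ce_0\le80n\|C_0\|$. Together with (11), (12) and $\sigma^2n=O(k^{-3})$, this gives

$$
\sigma^2\operatorname{tr}(\bar SC^2)\le\gamma\,(M\mathbf 1)^\top\Sigma\,(M\mathbf 1)+\Delta/2+1 . \tag{13}
$$

*Step 4: lower bound.* Pinching gives $\operatorname{tr}_U\varphi(C)\ge\operatorname{tr}\varphi(C_0)-k\log(80n)$. Using $X(C)\succeq C-\sigma^2C^2$, (10) and (13),

$$
\nu\mathcal F_U(C)\ge b_0+\frac\Delta2+\frac m{16}V+\gamma\Big[\frac\mu2\operatorname{tr}M-(M\mathbf 1)^\top\Sigma\,(M\mathbf 1)\Big]-O(k\log k).
$$

Let $x_j=\min(M_{jj},1)$. Then $\|M-\operatorname{Diag}(x)\|_1\le V+\sum_j|t_j-1|$. Since $\|M\|_1=O(k)$, the square bracket is at least

$$
f(x)-O(1/k)-O(k)\|M-\operatorname{Diag}(x)\|_1 .
$$

By (12) and $m\ge k^{12}$, the loss caused by the last term is at most

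$$
O(k^5)\Big(V+\frac\Delta m+\sqrt{\frac{k\Delta}m}\Big)\le\frac m{16}V+\frac\Delta2+O\Big(\frac{k^{11}}m\Big).
$$

Hence $\nu\mathcal F_U(C)\ge b_0+\gamma\min f-O(k^3)$. ∎

### 4.3 Proof of Theorem 4

By Proposition 1, knowing $\min\mathcal F_U$ within an absolute constant determines the integer $\mathrm{mc}$ once $k$ is large.

(ii) Take $\mu=\frac14$ and $d\ge12$ with $d\delta>10$, and apply Lemma 4 with $\xi\le1$. The resulting data matrix is $\succeq I/2$, whereas $\sigma^2n^{2-\delta}\le4k^{10}n^{-\delta}\le\frac12$ for large $k$. The construction takes polynomial time.

(i) Let $(\bar\sigma^2,\bar\mu_0,\bar\mu_1)$ be the prescribed parameters. Take $d=12$ and $\theta=(k^4/m)^2/\bar\sigma^2$. For large $k$ there is a positive integer $t$, polynomially bounded in $k$, such that

$$
\mu:=\frac{t\theta\bar\mu_1}{1+\bar\mu_0/\theta}\in\Big[\frac18,\frac14\Big].
$$

Proposition 1 provides an instance $(U,S)$ with parameters $(\theta\bar\sigma^2,\bar\mu_0/\theta,t\theta\bar\mu_1)$.

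The map $C\mapsto C\otimes J_t/t$ is a bijection from the positive semidefinite matrices with range $U$ onto those with range $U\otimes\mathbf 1_t$. It preserves the nonzero eigenvalues, commutes with $X(\cdot)$, and multiplies $\|C\|_1$ by $t$. So $(U\otimes\mathbf 1_t,\ S\otimes J_t/t)$ has the same minimum for the parameters $(\theta\bar\sigma^2,\bar\mu_0/\theta,\theta\bar\mu_1)$.

By (2), dividing the data matrix by $\theta$ gives an instance with the prescribed parameters, whose minimum differs by the known amount $\dim U\cdot\log\theta$. Lemma 4 removes the range constraint. ∎

## 5 Conclusions

Accounting for white noise in the graphical lasso likelihood turns a convex program into an NP-hard one, whatever the fixed values of the noise level and of the regularization parameters. Unless P = NP, neither the majorization–minimization method of [2] nor any other algorithm can always reach the global minimum in polynomial time. The objective is convex only on data for which it selects no edge, and hardness of approximation begins immediately beyond that threshold. For $\mu_0=0$ and $S\succeq I$, the critical standard deviation of the noise is $n^{-1+o(1)}$.

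These are worst-case statements about minimizing (1), and they do not prevent other estimators, such as those of [4, 11], from being both accurate and tractable. We have not determined the weak-noise threshold when $\mu_0>0$, nor when the condition number of $S$ is bounded.

## References

1. Banerjee, O., El Ghaoui, L., d'Aspremont, A.: Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. J. Mach. Learn. Res. **9**, 485–516 (2008)
2. Benfenati, A., Chouzenoux, E., Pesquet, J.-C.: A proximal approach for a class of matrix optimization problems. arXiv:1801.07452 (2018)
3. Chawin, D., Haviv, I.: New hardness results for low-rank matrix completion. arXiv:2506.18440 (2025)
4. Fan, R., Jang, B., Sun, Y., Zhou, S.: Precision matrix estimation with noisy and missing data. In: Proc. AISTATS (2019). arXiv:1904.03548
5. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4), 634–652 (1998)
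6. Friedman, J., Hastie, T., Tibshirani, R.: Sparse inverse covariance estimation with the graphical lasso. Biostatistics **9**(3), 432–441 (2008)
7. Gillis, N., Vavasis, S.A.: On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res. **43**(4), 1072–1084 (2018)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
9. Hardt, M., Meka, R., Raghavendra, P., Weitz, B.: Computational limits for matrix completion. In: Proc. COLT (2014). arXiv:1402.2331
10. Lewis, A.S.: Convex analysis on the Hermitian matrices. SIAM J. Optim. **6**(1), 164–177 (1996)
11. Loh, P.-L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. **16**, 559–616 (2015)
12. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16**(3), 417–431 (1996)
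13. Yannakakis, M.: Node- and edge-deletion NP-complete problems. In: Proc. STOC, pp. 253–264 (1978)
14. Zwiernik, P., Uhler, C., Richards, D.: Maximum likelihood estimation for linear Gaussian covariance models. J. R. Stat. Soc. B **79**(4), 1269–1292 (2017)
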